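# The Power Law of Maximum Bootstrap Frequencies in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

> Maximum frequency (MF) selection counts how often the bootstrap reproduces a whole model of a given dimension. It relies on these frequencies collapsing beyond the true dimension. We find the rate of the collapse, for Gaussian errors of known variance and the Gaussian residual bootstrap. The rate is governed by $\kappa=3-2\sqrt2$. For every selection rule and design, no frequency exceeds the $\kappa$th power of its expectation by more than a factor bounded in probability. Sparse selection attains this exponent. For best subset selection with bounded sparse eigenvalues, strong signals and $N$ noise variables, the MF at $k$ dimensions above the truth is $\binom Nk^{-\kappa+o_p(1)}$. For the LASSO and adaptive LASSO on any well-conditioned design, with the true variables unpenalized, the frequency of a selected sparse overfit model is its actual selection probability to the power $\kappa+o_p(1)$. We then weight the MFs by $\exp(-\mathrm{RSS}/c\sigma^2)$ and a dimension factor. For $c>6+4\sqrt2$ this gives an oracle inequality for every solution path and design, with constants free of the number of predictors. The value $6+4\sqrt2$ cannot be lowered. In orthogonal designs with a fixed number of equal signals, the weighted rule approaches the information limit for exact recovery as $c$ decreases to this value.

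## 1 Introduction

We work with the linear model
$$
y=X\beta+\sigma Z,\qquad Z\sim N(0,I_n), \tag{1.1}
$$
where $X$ is a fixed $n\times p$ matrix, $\sigma$ is known and $p$ may grow with $n$. Let $\mathcal A=\{j:\beta_j\ne0\}$, $p_0=|\mathcal A|$, $N=p-p_0$ and $\mu=X\beta$.

Best subset selection, the LASSO and the adaptive LASSO [2] each offer a model of every dimension. Liu and Rao [1] proposed to choose among these by bootstrapping the path and recording the largest model frequency at each dimension. They observed that this MF falls steeply past $p_0$, and they added prediction weights to guard against underfitting. About the fall itself, their theorems state only that overfit frequencies stay below one. They left the theory for other regularizers open.

Frequencies of whole models are also recommended as a general diagnostic [3], and a similar collapse across data splits was seen numerically in [4]. The theory of the Bolasso [5] and of stability selection [6, 7] mainly concerns the inclusion of single variables. The theory of bootstrap probabilities of regions [8] treats a fixed number of parameters. In [9], selection probabilities are learned from bootstrap samples for use in selective inference. These works do not give the size of the MF when many models compete.

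*Example 1.* Let $\beta=0$, let the design be orthogonal, and select one variable. The winner has a $z$-statistic near $\sqrt{2\log p}$, and it would win on new data with probability $1/p$. The bootstrap doubles the variance of its rivals, whose maximum rises to about $2\sqrt{\log p}$. The winner must gain $(\sqrt2-1)\sqrt{2\log p}$ to win again. This suggests a frequency near $p^{-\kappa}$, where
$$
\kappa=(\sqrt2-1)^2=3-2\sqrt2\approx0.172 .
$$

We show that this exponent depends on neither orthogonality nor the choice among these estimators. For the Gaussian bootstrap, the results are as follows.

1. The exponent $\kappa$ bounds all frequencies of every selection rule simultaneously (Theorem 1). It is attained under a geometric condition on the selection events (Theorem 2).
2. That condition holds at sparse overfit dimensions of every well-conditioned design. We prove it for best subset selection with strong signals (Theorem 3), and for the LASSO and adaptive LASSO with the true variables unpenalized (Theorem 4).
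3. A bootstrap frequency can replace a prior probability in a selection criterion. The critical multiplier of its negative logarithm is $c_*=2/\kappa=6+4\sqrt2$ (Theorems 5 and 6). For weights fixed in advance, the critical multiplier is $2$ [10].

The closest earlier results come from noise stability. At correlation $\theta$, the exponent $(1-\theta)/(1+\theta)$ governs the average chance that a balanced rule with many outputs agrees on two correlated inputs. It is optimal there by hypercontractivity, and the largest-coordinate rule attains it [11, 12, 13]. At $\theta=1/\sqrt2$ this gives Example 1 in expectation. Our results hold conditionally on the data, and cover correlated designs and models of growing size. The calculation in Section 3 follows the pattern of Derrida's random energy model [14].

Section 2 defines the bootstrap and the paths. Section 3 examines the MF in an orthogonal design, and Section 4 treats general rules and designs. Section 5 studies the weighted procedure. Section 6 extends the orthogonal results to the paired and residual bootstraps. Proofs are in Appendix A.

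## 2 Bootstrapping the best subset and adaptive LASSO estimators

A *rule* is a measurable map $m$ from $\mathbb R^n$ to a finite set of models. The *Gaussian bootstrap* applies it to
$$
y^*=y+\sigma W,\qquad W\sim N(0,I_n)\text{ independent of }Z .
$$
For rules that use only $X^Ty$, this is the residual bootstrap around the least squares fit, with residuals drawn from $N(0,\sigma^2)$. Write $P^*$ for probability given $y$, and put
$$
\hat M=m(y),\qquad f_M=P^*\{m(y^*)=M\},\qquad \bar f_M=Ef_M,\qquad \pi_M=P\{m(y)=M\}.
$$
Thus $f_{\hat M}$ is the frequency of the selected model, and $\pi_{\hat M}$ is its chance of being selected again on new data.

Let $P_M$ be the projection onto the span of the columns $X_M$, and let $\mathrm{RSS}(M)=\|y-P_My\|^2$. At dimension $r$, best subset selection minimizes $\mathrm{RSS}(M)$ over $|M|=r$.

The adaptive LASSO minimizes
$$
\|y-Xb\|^2+2\lambda\sum_j\omega_j|b_j|,\qquad \omega_j=|\tilde\beta_j|^{-\gamma}.
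$$
Here $\gamma\ge0$ is fixed, and $\gamma=0$ gives the LASSO. The pilot $\tilde\beta$ is the least squares estimate, recomputed in each bootstrap sample.

An *active set* at $\lambda>0$ contains the support of the solution and the unpenalized variables. It is contained in the set where the KKT inequality is an equality. The path is continuous, so active sets of each intermediate size exist almost surely. At dimension $r$ we choose one by any fixed convention based on order of appearance, such as the last visit used in [1].

## 3 The MF procedure

Given one rule for each dimension $r$, let
$$
\mathrm{MF}_r=\max_{|M|=r}f_M .
$$
This is the proportion computed in [1] when the number $B$ of bootstrap samples is infinite. We begin with an orthogonal design.

**(O)** $X^TX=nI$ and $p\to\infty$. The size $p_0$ and the largest dimension $R>p_0$ are fixed. For $j\in\mathcal A$, $n\beta_j^2=2\rho\sigma^2\log p$ with $\rho>0$ fixed.

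Put $Y_j=X_j^Ty/(\sigma\sqrt n)$ and $a_j=|Y_j|/\sqrt{2\log p}$. Under (O), all the paths of Section 2 select the $r$ largest $|Y_j|$.

**Lemma 1.** *Under (O), uniformly over $|M|\le R$,*
$$
\frac{\log f_M}{\log p}\le-\sum_{j\in M}(\sqrt2-a_j)_+^2+o_p(1).
$$
*Equality holds uniformly over $M\supseteq\mathcal A$. It holds uniformly over all $|M|\le R$ if $\rho<2$.*

**Corollary 1.** *Suppose (O) holds, with $p_0\ge1$ in (a) and (b).*

*(a) If $\rho>2$, then $f_{\mathcal A}\to1$ in probability. If $1<\rho<2$, then for $r\le R$,*
$$
-\frac{\log \mathrm{MF}_r}{\log p}\to\min(r,p_0)(\sqrt2-\sqrt\rho)^2+\kappa(r-p_0)_+
$$
*in probability. If $\rho<1$, no method recovers $\mathcal A$ consistently, uniformly over supports and signs.*

*(b) Let $\rho>1$ and $b_0=p_0(\sqrt2-\sqrt\rho)_+^2$. Consider the probability that $\mathcal A$ is the most frequent model of dimension $p_0$ in $B$ bootstrap samples. It tends to one if $B\ge p^b$ for a fixed $b>b_0$, and to zero if $B\le p^b$ for a fixed $b<b_0$.*

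*(c) If $\beta=0$, then for $1\le r\le R$ and fixed $q>0$, in probability,*
$$
-\frac{\log\sum_{|M|=r}f_M^q}{r\log p}\to
\begin{cases}(q-1)/(q+1),& q\le1+\sqrt2,\\ \kappa q,& q\ge1+\sqrt2.\end{cases}
$$

The boundary $\rho=1$ is the known limit for exact recovery [15]. For $1<\rho<2$, the true model is the most frequent one of its size, although its frequency tends to zero. Part (c) is a freezing transition: beyond $q=1+\sqrt2$, the largest frequency determines the exponent of the sum. The same value of $q$ drives the next theorem.

## 4 Asymptotic properties of the MF procedure

The first result needs no condition on the rule, the design or the sample size.

**Theorem 1.** *For any rule,*
$$
E\sum_{M:\bar f_M>0}\big(f_M/\bar f_M^{\,\kappa}\big)^{1+\sqrt2}\le1. \tag{4.1}
$$
*Moreover, attach a nonrandom subspace $V_M\subseteq\mathbb R^n$ to each model, and let $x>0$. With probability at least $1-2e^{-x}$, every $M$ with $f_M>0$ satisfies*
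$$
\|P_{V_M}Z\|\le\sqrt{\dim V_M}+\sqrt{c_*\log(1/f_M)+7x}. \tag{4.2}
$$

By (4.2), a model that fits much more noise than its dimension accounts for must have a small frequency. The number of competing models does not enter.

For the converse, consider a sequence of rules and a scale $H=H_n\to\infty$.

**(H1)** $P\{m(\mu+\sigma Z)=m(\mu+\sqrt2\sigma Z)\}\to1$.

**(H2)** For each $\epsilon>0$ and all large $n$, there is a finite family of half-spaces $D_i=\{z:v_i^Tz\ge\alpha_i\}$, with $\|v_i\|=1$ and $\alpha_i\ge0$, each labelled by a model, such that:

- $\sum_ie^{-\alpha_i^2/2}\le e^{\epsilon H}$;
- each label is used at most $e^{\epsilon H}$ times;
- with probability tending to one, $Z$ lies in a half-space labelled $\hat M$.

Conditioning on dimension is what makes (H1) natural. At an overfit dimension the extra variables are chosen by the direction of the noise, whatever its size. Condition (H2) says that half-spaces cover the selection events with little waste.

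**Theorem 2.** *Under (H1) and (H2),*
$$
\log f_{\hat M}=\kappa\log\pi_{\hat M}+o_p(H).
$$

We apply this at dimension $r=p_0+k$, where $k\ge1$ may grow, with $H=\log\binom Nk$. We use the following conditions.

**(A1)** There are constants $0<d\le D$ and integers $s_n\le p$ such that the eigenvalues of $X_M^TX_M/n$ lie in $[d,D]$ whenever $|M|\le s_n$.

**(A2)** $s_n/r\to\infty$ and $n\min_{j\in\mathcal A}\beta_j^2/(\sigma^2r\log p)\to\infty$. The second requirement is void if $\beta=0$.

**(A3)** $s_n=p$, $N\to\infty$, and $k\le N^{1-a}$ for a constant $a>0$.

With $s_n=p$, (A1) is the design condition of [1]. Conditions (A1) and (A2) also allow $p\gg n$.

**Theorem 3.** *Under (A1) and (A2), best subset selection at dimension $p_0+k$ satisfies*
$$
\mathrm{MF}_{p_0+k}=\binom Nk^{-\kappa+o_p(1)},\qquad f_{\hat M}=\binom Nk^{-\kappa+o_p(1)},\qquad \pi_{\hat M}=\binom Nk^{-1+o_p(1)} .
$$

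For the adaptive LASSO we set $\omega_j=0$ on $\mathcal A$. When $\gamma>0$, this is the limit of the weights as the true coefficients grow. When $\beta=0$, it is no modification.

**Theorem 4.** *Suppose (A1) and (A3) hold. For the LASSO or adaptive LASSO at dimension $p_0+k$, with $\mathcal A$ unpenalized,*
$$
\frac{\log f_{\hat M}}{\log\pi_{\hat M}}\to\kappa\quad\text{in probability}.
$$
*There is also a constant $\kappa'>0$, depending on $d,D,\gamma,a$, such that with probability tending to one,*
$$
\binom Nk^{-\kappa-o_p(1)}\le \mathrm{MF}_{p_0+k}\le\binom Nk^{-\kappa'} .
$$

No exchangeability or irrepresentable condition is needed. The probability $\pi_{\hat M}$ depends on the design and on $\gamma$, but the exponent linking it to $f_{\hat M}$ does not. On the logarithmic scale, the reproducibility of the selected model is its bootstrap frequency raised to the power $1/\kappa\approx5.83$.

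## 5 The WMF procedure

### 5.1 Method and asymptotic properties

The weighted MF (WMF) procedure of [1] multiplies $\mathrm{MF}_r$ by an exponential of an average cross-validation error. When these errors are $O_p(\sigma^2)$, the weights differ by bounded factors. Corollary 1(a) then shows that, for $B=\infty$, dimension one beats the true dimension whenever $p_0\ge2$ and $1<\rho<2$.

Inequality (4.2) suggests a stronger weight, based on the total residual sum of squares. Let $m_0,\dots,m_R$ be any rules such that $m_r$ returns $r$ variables.

**Algorithm 1** (with constants $c>0$ and $\nu\ge0$).

1. Draw $B$ bootstrap samples. Let $M_r$ be a most frequent output of $m_r$.
2. Draw $B$ further samples. Let $\hat f_r$ be the proportion on which $m_r$ returns $M_r$.
3. Select $M_{\hat r}$, where $\hat r$ maximizes
$$
\mathrm{WMF}_r=\hat f_r\exp\Big\{-\frac{\mathrm{RSS}(M_r)/\sigma^2+\nu r}{c}\Big\}.
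$$

We allow $B=\infty$, in which case $\hat f_r=\mathrm{MF}_r$.

**Theorem 5.** *Let $c>c_*$. There is a constant $C_c$, depending only on $c$, such that the following hold for $\nu\ge C_c$, every design, all rules $m_r$ and every $1\le B\le\infty$.*

*(a) For $x>0$, with probability at least $1-7e^{-x}$,*
$$
\|P_{M_{\hat r}}y-\mu\|^2\le C_c\min_{r\le R}\Big\{\|(I-P_{M_r})\mu\|^2+\sigma^2\Big(\nu r+\log\frac1{\hat f_r}+1+x\Big)\Big\}.
$$

*(b) Suppose $p_0\le R$, and $\|(I-P_M)\mu\|^2\ge C_c\nu\sigma^2|\mathcal A\setminus M|$ for all $|M|\le R$. Then*
$$
P(M_{\hat r}\ne\mathcal A)\le P(M_{p_0}\ne\mathcal A\text{ or }\hat f_{p_0}<1/2)+7e^{-\nu/C_c}.
$$

Part (b) applies to the adaptive Elastic-Net, SCAD or any other path. Under its signal condition, if the bootstrapped path finds $\mathcal A$ at the true dimension, any $\nu\to\infty$ gives consistency. No term in $\log p$ is required. By comparison, the criteria of [10, 16] use complexity weights fixed before the data are seen.

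The next theorem shows that $c_*$ is sharp and gives the signal threshold. Put
$$
\rho_c=\frac{2}{(1+\sqrt{2/c})^2}.
$$

**Theorem 6.** *Suppose (O) holds, the rules are those of Section 2, and $\nu=o(\log p)$.*

*(a) Let $c>c_*$ and $p_0\ge1$. If $\rho>\rho_c$ and $B\ge p^{\kappa p_0}$, then $P(M_{\hat r}=\mathcal A)\to1$. If $\rho<\rho_c$, this probability tends to zero for every choice of $B$.*

*(b) Let $c<c_*$, $\beta=0$ and $B=\infty$. Then $P(\hat r=R)\to1$ and $\|P_{M_{\hat r}}y\|^2=(2+o_p(1))\sigma^2R\log p$. In particular, Theorem 5(a) fails.*

The threshold $\rho_c$ increases from $1$ to $2$ as $c$ runs from $c_*$ to infinity. Taking $c$ just above $c_*$ therefore comes arbitrarily close to the information limit. Treating the frequency as an ordinary prior would mean $c=2$, which overfits.

### 5.2 Computation

Algorithm 1 needs $2B$ solution paths and no cross-validation. In the setting of Theorem 6(a), $B=\lceil p^{\kappa p_0}\rceil$ suffices. By Corollary 1(b), no smaller power of $p$ works for every $\rho>1$.

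## 6 Extensions

The bootstraps used in [1] resample either pairs or centered residuals. In the orthogonal design they have the same exponents as the Gaussian bootstrap.

**Theorem 7.** *Suppose (O) holds, $\max_{i,j}|X_{ij}|=n^{o(1)}$, and $p\le n^{1-a}$ for a constant $a>0$. Then Lemma 1, Corollary 1 and Theorem 6 remain true for:*

- *the residual bootstrap around the least squares fit, with any path of Section 2;*
- *the paired bootstrap, with best subset selection.*

## 7 Discussion

One exponent determines the collapse of the MF curve, the amount by which the bootstrap overstates reproducibility, and the critical weight in the WMF criterion.

The exact laws are first-order statements about logarithms. Lower-order terms may matter at moderate $p$, and we report no simulations. Theorems 1–5 use Gaussian errors and the Gaussian bootstrap with known variance. We have not proved Theorem 4 with the true variables penalized, nor the general-design laws for the paired bootstrap.

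## Appendix A: Proofs

Take $\sigma=1$. The positive constants $C$ and $c_1$ may change from line to line. We use these standard facts.

- *Concentration* [17]. A $K$-Lipschitz function of $Z$ deviates by $s$ in a given direction from its mean, or from its median, with probability at most $e^{-s^2/2K^2}$. In particular,
$$
P\{\|P_VZ\|>\sqrt{\dim V}+s\}\le e^{-s^2/2}. \tag{A.1}
$$
- *Hypercontractivity* [18]. Let $T_\theta g(z)=Eg(\theta z+\sqrt{1-\theta^2}W)$. In Gaussian norms, $\|T_\theta g\|_q\le\|g\|_s$ whenever $1<s\le q$ and $\theta^2\le(s-1)/(q-1)$.
- *Slepian's inequality* [19]. Raising the correlations of standard normal variables makes their maximum stochastically smaller.
- *Šidák's inequality* [20]. For a centered Gaussian vector, $P(|\xi_j|\le t_j\text{ for all }j)\ge\prod_jP(|\xi_j|\le t_j)$.

### Proof of Lemma 1

Put $t=2\sqrt{\log p}$ and fix a small $\epsilon>0$. Given the data, the bootstrap statistics $Y_j^*$ are independent $N(Y_j,1)$. Define three events.

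- $\Omega_1$: at most $R$ of the $|Y_j^*|$ exceed $(1-\epsilon)t$.
- $\Omega_2$: $|Y_j^*|\ge(1-2\epsilon)t$ for all $j\in M$.
- $\Omega_3$: $\operatorname{sgn}(Y_j)Y_j^*\ge(1+2\epsilon)t$ for all $j\in M$, and $|Y_j^*|\le(1+\epsilon)t$ for all $j\notin M$.

Then
$$
\Omega_3\subseteq\{M\text{ is selected}\}\subseteq\Omega_1\cup\Omega_2. \tag{A.2}
$$

Unconditionally, the $Y_j^*$ with $j\notin\mathcal A$ are independent $N(0,2)$. Each exceeds $(1\pm\epsilon)t$ in absolute value with probability $p^{-(1\pm\epsilon)^2+o(1)}$. By a union bound over the $R$ exceptional coordinates and Markov's inequality, $P^*(\Omega_1)\le\exp(-p^{\epsilon})$ with probability tending to one.

Likewise $P^*\{\max_{j\notin\mathcal A}|Y_j^*|\le(1+\epsilon)t\}\to1$ in probability. If $\rho<2$, this also holds for the maximum over all $j$.

Finally, for fixed $u>0$ and uniformly in $j$, both $P^*(|Y_j^*|\ge ut)$ and $P^*\{\operatorname{sgn}(Y_j)Y_j^*\ge ut\}$ equal $p^{-(u\sqrt2-a_j)_+^2+o(1)}$. Use independence in (A.2) and let $\epsilon\to0$. ∎

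### Proof of Corollary 1

In probability, $a_j\to\sqrt\rho$ on $\mathcal A$, and the $R$ largest of the other $a_j$ tend to one.

(a) The formula follows from Lemma 1. If $\rho>2$ and $\epsilon$ is small, then $P^*(\Omega_3)\to1$ for $M=\mathcal A$. Under a uniform prior on supports and signs, the Bayes estimate of $\mathcal A$ consists of the $p_0$ largest $|Y_j|$. It fails with probability tending to one when $\rho<1$.

(b) We have $f_{\mathcal A}=p^{-b_0+o_p(1)}$. If $b<b_0$, then with probability tending to one $\mathcal A$ never appears. If $b>b_0$, then with probability tending to one its count is at least $Bf_{\mathcal A}/2\ge p^{c_1}$, and every other model of that size has $f_M\le p^{-c_1}f_{\mathcal A}$. A Chernoff bound and a union bound over $p^{p_0}$ models show that none reaches the count $Bf_{\mathcal A}/2$.

(c) For fixed $u\in[0,1)$, the number of $j$ with $a_j\ge u$ is $p^{1-u^2+o_p(1)}$. Apply Lemma 1 on a fine grid of values of $u$. The ratio $\log\sum_Mf_M^q/(r\log p)$ then tends to
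$$
\max_{0\le u\le1}\{1-u^2-q(\sqrt2-u)^2\}.
$$
The maximizer is $\min\{1,\sqrt2q/(1+q)\}$. ∎

### Proof of Theorem 1

Let $g(z)=1\{m(\mu+\sqrt2z)=M\}$ and $\theta=1/\sqrt2$. Then $f_M=T_\theta g(Z)$ and $Eg(Z)=\bar f_M$. Take $q=1+\sqrt2$ and $s=1+1/\sqrt2$, so that $(s-1)/(q-1)=\theta^2$. Hypercontractivity gives
$$
Ef_M^q\le\bar f_M^{\,q/s}=\bar f_M^{\sqrt2}=\bar f_M^{\,1+\kappa q}.
$$
Since $\sum_M\bar f_M=1$, (4.1) follows.

By Markov's inequality, outside an event of probability $e^{-x}$, every $M$ satisfies
$$
\log(1/\bar f_M)\le\kappa^{-1}\log(1/f_M)+(1+\sqrt2)x .
$$
By (A.1) and a union bound with weights $\bar f_M$, outside another event of probability $e^{-x}$, every $M$ satisfies
$$
\|P_{V_M}Z\|\le\sqrt{\dim V_M}+\sqrt{2\log(1/\bar f_M)+2x}.
$$
Combining these proves (4.2), because $4+2\sqrt2<7$. ∎

**Lemma 2.** *Let $Z'=(Z+W)/\sqrt2$. If $F\subseteq\{z:v^Tz\ge\alpha\}$ is measurable, with $\|v\|=1$ and $\alpha\ge0$, then*
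$$
P(Z\in F,\ Z'\in F)\ge e^{(1-\kappa)\alpha^2/2}P(Z\in F)^2 .
$$

*Proof.* The vectors $Z,Z'$ are standard normal with correlation $\theta=1/\sqrt2$. Let $Q$ be their joint law after both means are moved to $\alpha v$. With $b=\alpha/(1+\theta)$,
$$
dQ/dP=\exp\{b\,v^T(Z+Z')-\alpha b\}.
$$
Put $\phi(z)=1_F(z)e^{-bv^Tz}$. Under $Q$ the two vectors are conditionally i.i.d. given a common Gaussian component. Jensen's inequality therefore gives
$$
P(Z\in F,Z'\in F)=e^{\alpha b}E_Q\phi(Z)\phi(Z')\ge e^{\alpha b}\{E_Q\phi(Z)\}^2 .
$$
Since $b\le\alpha$,
$$
E_Q\phi(Z)=E\,1_F(Z)e^{(\alpha-b)v^TZ-\alpha^2/2}\ge e^{\alpha^2/2-\alpha b}P(Z\in F).
$$
The total exponent is $\alpha^2-\alpha b=(\sqrt2-1)\alpha^2=(1-\kappa)\alpha^2/2$. ∎

### Proof of Theorem 2

Let $\bar M=m(\mu+\sqrt2Z)$. Its law is $\bar f$, the law of $\hat M$ is $\pi$, and $P(\bar M=\hat M)\to1$. Each of the events
$$
\{\pi_{\hat M}\le e^{-\epsilon H}\bar f_{\hat M}\},\qquad\{\bar f_{\bar M}\le e^{-\epsilon H}\pi_{\bar M}\}
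$$
has probability at most $e^{-\epsilon H}$. It thus suffices to prove $\log f_{\bar M}=\kappa\log\bar f_{\bar M}+o_p(H)$. The upper bound follows from (4.1).

For the lower bound, take the family in (H2) and write $M(i)$ for the label of $D_i$. Regard $f_M$ as a function of $Z$. Put $x_i=\exp(-\kappa\alpha_i^2/2-2\epsilon H)$ and
$$
F_i=\{z\in D_i:\ m(\mu+\sqrt2z)=M(i),\ f_{M(i)}(z)\le x_i\}.
$$
If $Z'\in F_i$, then $m(y^*)=M(i)$. Hence $P(Z\in F_i,Z'\in F_i)\le x_iP(Z\in F_i)$. Lemma 2 now gives
$$
\sum_iP(Z\in F_i)\le\sum_ix_ie^{-(1-\kappa)\alpha_i^2/2}\le e^{-\epsilon H}.
$$
Also, the half-spaces with $e^{-\alpha_i^2/2}<e^{-2\epsilon H}\bar f_{M(i)}$ have total probability at most $e^{-\epsilon H}$, because each label occurs at most $e^{\epsilon H}$ times.

So with probability tending to one, there is an $i$ with $M(i)=\bar M$ and
$$
f_{\bar M}>x_i\ge\bar f_{\bar M}^{\,\kappa}e^{-3\epsilon H}.
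$$
Since $\epsilon$ is arbitrary, the result follows. ∎

For $T\subseteq\mathcal A^c$, write $\Pi_T=P_{\mathcal A\cup T}-P_{\mathcal A}$.

**Lemma 3.** *Under (A1) and (A2), for each $\epsilon>0$ and all large $n$,*
$$
P\Big\{\max_{|T|=k}\|\Pi_TZ\|^2\le2(1-\epsilon)H\Big\}\le e^{-2H}.
$$

*Proof.* Put $\ell=\log(N/k)$. Then $\ell\to\infty$ and $H\sim k\ell$. For $j\notin\mathcal A$, let $u_j$ be the unit vector along $(I-P_{\mathcal A})X_j$, and let $z_j=u_j^TZ$. Any $s_n$ or fewer of these vectors have a Gram matrix of norm at most $D'=D/d$.

Fix a small $\delta>0$ and a large integer $b$, and put $h=8bk$. If $t\le s_n$ vectors have inner product above $\delta$ with $u_j$, their sum shows that $t^2\delta^2\le D't$. So each $u_j$ has at most $D'/\delta^2$ such neighbours. We can therefore choose $N/(1+D'/\delta^2)$ or more indices with pairwise correlations at most $\delta$.

Divide these indices into $h$ nearly equal groups. The logarithm of each group size is $(1+o(1))\ell$. By Slepian's inequality, each group has maximum above $(1-\delta)\sqrt{2\ell}$ with probability tending to one, uniformly over groups. With probability above $1/2$, this happens in at least half of the groups.

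Put $u=(1-2\delta)\sqrt{2\ell}$ and
$$
\Phi(Z)^2=\max_{|S|=h}\sum_{j\in S}\min\{(z_j-u)_+,\delta\sqrt{2\ell}\}^2 .
$$
The function $\Phi$ is $\sqrt{D'}$-Lipschitz, and its median is at least $\delta\sqrt{h\ell}$. If fewer than $bk$ of the $z_j$ exceed $u$, then $\Phi\le\delta\sqrt{h\ell}/2$. That event has probability at most $\exp(-\delta^2bk\ell/D')$, which is below $e^{-2H}$ for large $b$.

Otherwise, take $bk$ indices with $z_j>u$. For a uniformly random $k$-subset $T$ of them, $E\|\sum_{j\in T}u_j\|^2\le k(1+D'/b)$. Hence some $T$ satisfies
$$
\|\Pi_TZ\|^2\ge\frac{(\sum_{j\in T}z_j)^2}{\|\sum_{j\in T}u_j\|^2}\ge\frac{2k\ell(1-2\delta)^2}{1+D'/b}.
$$
Choose $\delta$ small and then $b$ large. ∎

### Proof of Theorem 3

By (A.1), outside an event of probability $e^{-2H}$,
$$
\zeta:=\sqrt2\max_{|U|\le2r}\|P_UZ\|\le C\sqrt{r\log p}.
$$
Suppose $|M|=r$ and $M\not\supseteq\mathcal A$. Comparing both $M$ and $\mathcal A$ with $M\cup\mathcal A$ gives, for noise $Z$ or $\sqrt2Z$,
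$$
\mathrm{RSS}(M)-\mathrm{RSS}(\mathcal A)\ge\big(\sqrt{nd}\min_{j\in\mathcal A}|\beta_j|-\zeta\big)^2-\zeta^2>0 .
$$
At both noise levels the selected model is then $\mathcal A\cup T$, where $T$ maximizes $\|\Pi_TZ\|$. This proves (H1).

For each $T$, take a $\delta$-net of the unit sphere in the range of $\Pi_T$, of size at most $(3/\delta)^k=e^{o(H)}$. Use its points as normal vectors, with label $\mathcal A\cup T$ and $\alpha^2=2(1-\delta)^3H$. The sum in (H2) is at most $e^{4\delta H}$, and Lemma 3 gives the covering property. So (H2) holds.

There are $e^H$ supersets of $\mathcal A$ of size $r$. Those with $\pi_M\le e^{-(1+\epsilon)H}$ have total probability at most $e^{-\epsilon H}$. Theorem 2 thus gives $\log f_{\hat M}\ge-\kappa H-o_p(H)$.

Conversely, Lemma 3, (A.1) and $k=o(H)$ give $\max_M\bar f_M\le e^{-(1-o(1))H}$. By (4.1), $\log\mathrm{MF}_r\le-\kappa H+o_p(H)$. This proves the first two claims, and Theorem 2 gives the third. ∎

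### Proof of Theorem 4

Put $L=\log N$, so that $H\asymp kL$. Constants here depend only on $d,D,\gamma,a$.

*Reduction.* Let $U=(I-P_{\mathcal A})X_{\mathcal A^c}/\sqrt n$, $\Gamma=U^TU$, $z=U^TZ$ and $w=\Gamma^{-1}z$. The eigenvalues of $\Gamma$ lie in $[d,D]$. After eliminating the unpenalized coefficients and rescaling, the path minimizes
$$
\tfrac12b^T\Gamma b-z^Tb+\tau^{1+\gamma}\sum_j|w_j|^{-\gamma}|b_j|,\qquad\tau>0 .
$$
Multiplying $Z$ by a positive constant multiplies $b$ and $\tau$ by that constant. Hence (H1) holds exactly and $\pi=\bar f$.

For $\gamma>0$, put
$$
\xi_j=s_j^\gamma z_j,\qquad\eta_j=w_j/s_j,\qquad\zeta_j=\frac{\xi_j+\gamma\eta_j}{1+\gamma},
$$
where $s_j>0$ minimizes $\sigma_j^2=\operatorname{Var}\zeta_j$. Since $\operatorname{Cov}(z_j,w_j)=1$, both $s_j$ and $\sigma_j$ lie in $[c_1,C]$. The first-order condition gives
$$
\operatorname{Cov}(\xi_j,\zeta_j)=\operatorname{Cov}(\eta_j,\zeta_j)=\sigma_j^2.
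$$
For $\gamma=0$, take $s_j=1$ and $\xi_j=\eta_j=\zeta_j=z_j$.

In both cases $\xi_j-\zeta_j$ and $\eta_j-\zeta_j$ have bounded variance and are independent of $\zeta_j$. Uniformly in $j$, as $x\to\infty$,
$$
P\{\min(\xi_j,\eta_j)>x\}\ge\exp\{-(1+o(1))x^2/2\sigma_j^2\}. \tag{A.3}
$$

Let $h_j=(|\xi_j||\eta_j|^\gamma)^{1/(1+\gamma)}$. By the inequality of arithmetic and geometric means, $h_j$ is at most the largest of the four linear forms
$$
(\pm\xi_j\pm\gamma\eta_j)/(1+\gamma). \tag{A.4}
$$
Each form has variance at most $\sigma_j^2$, and the vector of all $4N$ forms is a $C$-Lipschitz function of $Z$.

Define $t$ by $\sum_je^{-t^2/2\sigma_j^2}=k$. By (A3), $t\asymp\sqrt L$. For $0<\delta\le1/2$, replacing $t$ by $(1-\delta)t$ multiplies this sum by a factor between $N^{c_1\delta}$ and $N^{C\delta}$. Replacing it by $(1+\delta)t$ multiplies the sum by at most $N^{-c_1\delta}$.

Let $\mathcal A\cup T$ be the selected model, with solution $b$ at level $\tau$, and put $g_j=s_j^\gamma(\Gamma b)_j$. The KKT conditions give
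$$
|\xi_j-g_j||\eta_j|^\gamma\le\tau^{1+\gamma},\quad\text{with equality for }j\in T. \tag{A.5}
$$
They also give $b^T\Gamma b=z^Tb-\tau^{1+\gamma}\sum_j|w_j|^{-\gamma}|b_j|$. By Cauchy–Schwarz,
$$
\|g\|^2\le C\sum_{j\in T}z_j^2\{1-(\tau/h_j)^{1+\gamma}\}_+^2\le C\|z_T\|^2. \tag{A.6}
$$

*Step 1: a lower bound for $\tau$.* Fix $\delta\in(0,1/4]$. Let $\Phi$ be the Euclidean norm of the vector with entries
$$
\min\{(\min(\xi_j,\eta_j)-(1-\delta)t)_+,1\}.
$$
It is $C$-Lipschitz, and $E\Phi^2\ge kN^{c_1\delta}$ by (A.3). By concentration, outside an event of probability $e^{-kL}$, at least $kN^{c_1\delta}/4$ indices have $\min(\xi_j,\eta_j)>(1-\delta)t$.

Outside another event of that probability, $\max_{|S|=k}\|z_S\|^2\le CkL$. By (A.6), at most $Ck/\delta^2$ indices then have $|g_j|>\delta t$. Some index belongs to the first group and not the second. For that index, (A.5) yields
$$
\tau\ge(1-2\delta)t. \tag{A.7}
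$$

Take $\delta=1/4$. Equality in (A.5) forces $\max(|\xi_j-g_j|,|\eta_j|)\ge t/2$ on $T$. With (A.6), this gives $\|z_T\|^2+\|w_T\|^2\ge c_1kL$. For a fixed $T$, that event has probability at most $e^{-c_1kL}$ by (A.1). Therefore
$$
\max_M\pi_M\le e^{-c_1H}. \tag{A.8}
$$

*Step 2: most selected variables have a large $h_j$.* Let $\delta$ be small. With probability tending to one, three things hold: (A.7) is true, all $|z_j|$ and $|\eta_j|$ are at most $C\sqrt L$, and at most $\delta^2k$ indices have $h_j>(1+\delta)t$. The last follows from (A.4) and Markov's inequality.

The first inequality in (A.6) then gives $\|g\|^2\le C\delta^2kL$. So all but $C\delta k$ indices have $|g_j|\le\sqrt{\delta L}$. On $T$, (A.5) gives $|\xi_j-g_j|\ge c_1\sqrt L$. Each nonexceptional $j\in T$ therefore has $h_j\ge(1-C\sqrt\delta)\tau$.

It follows that for every $\epsilon>0$, with probability tending to one, all but $\epsilon k$ elements of $T$ satisfy $h_j\ge(1-\epsilon)t$.

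*Step 3: the half-spaces.* Fix a small $\epsilon>0$. Choose a $k$-set $T$, a subset $J\subseteq T$ with $|T\setminus J|\le\epsilon k$, and one form $l_j$ from (A.4) for each $j\in J$. Let
$$
K=\{v\in\mathbb R^n:l_j(v)\ge(1-\epsilon)t\text{ for all }j\in J\}.
$$
If $K$ is nonempty, let $v^\circ$ be its point of least norm and put $\alpha=\|v^\circ\|$. By convexity, $K\subseteq\{v:v^Tv^\circ/\alpha\ge\alpha\}$. Label this half-space $\mathcal A\cup T$. Each label is used at most $5^k=e^{o(H)}$ times, and Step 2 gives the covering property.

It remains to bound $\sum e^{-\alpha^2/2}$. Define $K'$ like $K$, with $1-2\epsilon$ in place of $1-\epsilon$. It contains $v^\circ+S$, where
$$
S=\{v:|l_j(v)|\le\epsilon t\text{ for all }j\in J\}.
$$
The set $S$ is symmetric, and $P(Z\in S)\ge2^{-k}$ by Šidák's inequality. Translating the Gaussian density and using the symmetry of $S$ gives
$$
P(Z\in K')\ge e^{-\alpha^2/2}P(Z\in S)\ge2^{-k}e^{-\alpha^2/2}.
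$$

Let $Q$ count those of the $4N$ forms that are at least $(1-2\epsilon)t$ at $Z$. Each $J$ extends to at most $N^{\epsilon k}$ sets $T$, so
$$
\sum e^{-\alpha^2/2}\le2^kN^{\epsilon k}E\sum_{i\le k}\binom Qi\le2^kN^{\epsilon k}E\{e(Q+k)/k\}^k .
$$
Let $\Psi$ be the norm of the vector with entries $\min\{(l(Z)-(1-2\epsilon)t+1)_+,1\}$, over all $4N$ forms $l$. Then $Q\le\Psi^2$, the function $\Psi$ is $C$-Lipschitz, and $E\Psi^2\le CkN^{C\epsilon}$. Concentration gives $E\Psi^{2k}\le(CkN^{C\epsilon})^k$. The sum is therefore at most $e^{C\epsilon H}$ for large $n$, which proves (H2).

Theorem 2 and (A.8) give the limit of the ratio. Inequalities (4.1) and (A.8) give the upper bound on the MF. The lower bound follows from $\mathrm{MF}_r\ge f_{\hat M}$ and the counting argument in the proof of Theorem 3. ∎

### Proof of Theorem 5

Choose $\eta\in(0,1)$ with $(1+\eta)c_*\le(1-\eta)c$. Fix subspaces $V_M$ and an integer $r_0$. Put $z_r=\|P_{V_{M_r}}Z\|$ and $x_r=x+|r-r_0|$.

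Apply (4.2) to $m_r$ with $x_r$ in place of $x$. Given the data, the second bootstrap batch is independent of $M_r$, so $P(\hat f_r>e^{x_r}f_{M_r})\le e^{-x_r}$. Since $3\sum_re^{-x_r}\le7e^{-x}$, with probability at least $1-7e^{-x}$ every $r$ with $\hat f_r>0$ satisfies
$$
\frac{z_r^2}{1-\eta}\le c\log\frac1{\hat f_r}+C(\dim V_{M_r}+|r-r_0|+x). \tag{A.9}
$$
Here $C$ depends only on $c$. The algorithm minimizes $\mathrm{RSS}(M_r)+\mathrm{pen}_r$, where $\mathrm{pen}_r=c\log(1/\hat f_r)+\nu r$. Note that $\mathrm{pen}_0=0$. The rest follows the usual argument for penalized least squares [10, 16].

(a) Take $V_M=\operatorname{span}(X_M,\mu)$ and $r_0=0$. For $\nu\ge2C$, (A.9) gives $z_r^2/(1-\eta)\le\mathrm{pen}_r+C(1+x)$. Let $e_r=P_{M_r}y-\mu$. Then
$$
\mathrm{RSS}(M_r)-\|Z\|^2=\|e_r\|^2-2Z^Te_r,\qquad|Z^Te_r|\le z_r\|e_r\|.
$$
Consequently,
$$
\eta\|e_r\|^2-C(1+x)\le\mathrm{RSS}(M_r)+\mathrm{pen}_r-\|Z\|^2\le2\|e_r\|^2+z_r^2+\mathrm{pen}_r .
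$$
Use the left inequality at $\hat r$ and the right one at $r$. The bound $\|e_r\|^2\le\|(I-P_{M_r})\mu\|^2+z_r^2$ finishes the proof.

(b) Take $r_0=p_0$, and let $V_M$ be the range of $P_{M\cup\mathcal A}-P_{M\cap\mathcal A}$. Consider $M=M_r\ne\mathcal A$ with $\hat f_r>0$, and put $h=|M\triangle\mathcal A|\ge1$. Both $\dim V_M$ and $|r-p_0|$ are at most $h$.

The vector $e=(P_M-P_{M\cap\mathcal A})y-P_{V_M}\mu$ satisfies $\|e\|\ge\|(I-P_M)\mu\|$, and
$$
\mathrm{RSS}(M)-\mathrm{RSS}(\mathcal A)\ge\|P_{V_M}Z-e\|^2-z_r^2\ge\eta\|e\|^2-\frac{z_r^2}{1-\eta}.
$$
Suppose $M_{p_0}=\mathcal A$, $\hat f_{p_0}\ge1/2$ and $C_c\ge2/\eta$. By (A.9) and the signal condition, the criterion at $r$ exceeds that at $p_0$ by at least
$$
\nu h-C(2h+x)-c\log2 .
$$
This is positive for $x=\nu/C_c$ once $C_c$ is large enough. ∎

### Proof of Theorem 6

Let $\varphi(u)=2u^2/c-(\sqrt2-u)_+^2$. This function increases on $[0,\infty)$ and vanishes at $\sqrt{\rho_c}$. Also $\varphi(1)=2/c-\kappa$.

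Under (O), $\mathrm{RSS}(M)=\|y\|^2-\sum_{j\in M}Y_j^2$. By Markov's inequality, $\hat f_r\le O_p(1)f_{M_r}$. Lemma 1 therefore gives
$$
\frac{\log(\mathrm{WMF}_r/\mathrm{WMF}_0)}{\log p}\le\sum_{j\in M_r}\varphi(a_j)+o_p(1). \tag{A.10}
$$

(a) If $\rho>\rho_c$, then $\varphi(1)<0<\varphi(\sqrt\rho)$ and $b_0<\kappa p_0$. By Corollary 1(b), $P(M_{p_0}=\mathcal A)\to1$. Since $Bf_{\mathcal A}\to\infty$, (A.10) is an equality at $r=p_0$. Omitting a true variable or adding a noise variable lowers the right side by a positive constant, so $\mathcal A$ is selected. If $\rho<\rho_c$, then $\varphi(\sqrt\rho)<0$ and $\mathcal A$ loses to the empty model.

(b) By Lemma 1, every member of the modal model $M_r$ has $a_j\to1$, and (A.10) is an equality. Its right side tends to $r\varphi(1)$, which increases strictly in $r$. Hence $P(\hat r=R)\to1$, and the loss is $\sum_{j\in M_R}Y_j^2=(2+o_p(1))R\log p$. ∎

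The last lemma is a relative-error version of the smooth-maximum comparison used in [21]. A *box* is a product of intervals. For a box $K$, let $K^+$ be obtained by moving each face outward by one. Put $L=\log p$.

**Lemma 4.** *Let $p\le n$ and $p\to\infty$. Let $S=\sum_{i=1}^n\xi_i$, where the $\xi_i\in\mathbb R^p$ are independent and centered with $\|\xi_i\|_\infty\le n^{-1/2+o(1)}$. Suppose $\operatorname{Cov}S$ is entrywise within $n^{-c_1}$ of $I$, and let $G\sim N(0,I_p)$. Then, uniformly over boxes,*
$$
P(S\in K)\le(1+o(1))\{P(G\in K^+)+e^{-L^2}\},
$$
*and the same holds with $S$ and $G$ exchanged.*

*Proof.* Let $l_i(z)$ be the signed excesses of $z$ over the at most $2p$ faces of $K$. Put $b=3\log(2p)$ and $F(z)=b^{-1}\log\sum_ie^{bl_i(z)}$. Take a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[1,\infty)$. The function $g=\exp\{-L^2\chi(F)\}$ satisfies
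$$
1_K\le g\le1_{K^+}+e^{-L^2}.
$$
For $j=1,2,3$, the absolute values of its partial derivatives of order $j$ sum to at most $(CL^2)^jg$. In particular, $|\log g(z+v)-\log g(z)|\le CL^2\|v\|_\infty$.

Replace the $\xi_i$ one at a time by Gaussian vectors with the same covariances. The Taylor terms up to order two agree. By the derivative bounds, each replacement changes $Eg$ by a factor $1+O(n^{-3/2+o(1)})$.

Next interpolate the Gaussian covariance linearly to $I$. Along the way, the derivative of $Eg$ is at most $CL^4n^{-c_1}Eg$ in absolute value. Hence $Eg(S)=(1+o(1))Eg(G)$. ∎

### Proof of Theorem 7

Let $Y^*=X^{*T}y^*/\sqrt n$, with $X^*=X$ for the residual bootstrap. Given the data, $Y^*-Y$ is a sum of $n$ independent centered vectors. With probability tending to one, all responses and residuals are $O(\sqrt{\log n})$. The summands then have sup norm at most $n^{-1/2+o(1)}$.

For the residual bootstrap the covariance is $\hat\sigma^2I$, with $\hat\sigma^2=1+O_p(p/n+n^{-1/2})$. For the paired bootstrap its entries are
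$$
n^{-1}\sum_iX_{ij}X_{il}y_i^2-Y_jY_l/n .
$$
Since $\|\mu\|_\infty\le n^{-1/2+o(1)}$, Bernstein's inequality shows that these are uniformly within $n^{-1/3}$ of the entries of $I$, with probability tending to one. Lemma 4 therefore applies under $P^*$ in both cases.

The residual bootstrap selects the largest $|Y_j^*|$, so (A.2) is unchanged. For the paired bootstrap, use Hoeffding's inequality. Outside an event of $P^*$-probability $e^{-L^2}$, the matrix $X^{*T}X^*/n$ is entrywise within $n^{-1/4}$ of $I$, and $\|Y^*\|_\infty\le n^{1/10}$. Best subset selection then maximizes $\|Y_M^*\|^2+o(1)$, with the error uniform over $|M|\le R$. Exchanging one variable shows that
$$
\min_{j\in M}|Y_j^*|\ge\max_{j\notin M}|Y_j^*|-1
$$
for the selected $M$. So (A.2) holds outside that event.

The event $\Omega_3$ is a box, $\Omega_2$ is a union of at most $2^R$ boxes, and $\Omega_1$ is a union of at most $p^R$ boxes. Moving their faces by one does not change the estimates in the proof of Lemma 1, and $p^Re^{-L^2}$ is smaller than every fixed power of $1/p$. Lemma 4 thus gives Lemma 1 for both bootstraps, as well as $f_{\mathcal A}\to1$ when $\rho>2$. The proofs of Corollary 1 and Theorem 6 use nothing else about the frequencies. ∎

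## References

[1] H. Liu and J. S. Rao. Prediction weighted maximum frequency selection. arXiv:1702.02286, 2017.

[2] H. Zou. The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, 101, 2006.

[3] G. Heinze, C. Wallisch and D. Dunkler. Variable selection: a review and recommendations for the practicing statistician. *Biometrical J.*, 60, 2018.

[4] Y. Feng and Y. Yu. The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica*, 29, 2019.

[5] F. Bach. Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202, 2009.

[6] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B*, 72, 2010.

[7] R. D. Shah and R. J. Samworth. Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B*, 75, 2013.

[8] B. Efron and R. Tibshirani. The problem of regions. *Ann. Statist.*, 26, 1998.

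[9] S. Liu, J. Markovic-Voronov and J. Taylor. Black-box selective inference via bootstrapping. arXiv:2203.14504, 2022.

[10] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138, 2007.

[11] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37, 2007.

[12] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inform. Theory*, 57, 2011.

[13] A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. *Adv. Neural Inf. Process. Syst.*, 28, 2015.

[14] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

[15] C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 46, 2018.

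[16] Y. Baraud, C. Giraud and S. Huet. Estimator selection in the Gaussian setting. *Ann. Inst. Henri Poincaré Probab. Stat.*, 50, 2014.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[19] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.*, 41, 1962.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

[21] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41, 2013.
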